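# Sharp and Parameter-Free Model Selection in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how to choose, from a countable list of action-value functions and a batch of dependent transitions, a function whose Bellman error is nearly the smallest. The BErMin algorithm of Farahmand and Szepesvári (2011) has a guarantee with leading factor above 8. It also pays more than 12 times the error bound of an auxiliary regression, and a remainder proportional to the forgetting time $\tau$ of the data, which it must be told. We give a selection rule with no tuning parameters. For bounded rewards it brings both factors down to $1+a$, for all $a>0$ at once, and it replaces $\tau$ by a quantity of order at most $\sqrt\tau$. Lower bounds show that the leading term of the new oracle inequality is exactly optimal and that its remainder is optimal up to a numerical constant, even among procedures that know $\tau$. In contrast, BErMin with any penalty fixed without knowledge of the dependence loses a factor of order $n^{1/3}$ on $n$ samples.

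**Key words** Reinforcement learning, model selection, oracle inequalities, unknown mixing time, maximal discrepancy, lower bounds

## 1 Introduction

Tuning an offline reinforcement learning method produces a list $Q_1,Q_2,\dots$ of action-value functions, one of which has to be chosen from logged data. A natural criterion is the Bellman error $E_k^2$, where $E_k=\|Q_k-T^*Q_k\|_\nu$, $T^*$ is the Bellman optimality operator, and $\nu$ is the data distribution. Sample averages do not estimate this quantity directly, since $T^*Q_k$ is an unknown conditional expectation.

Farahmand and Szepesvári (2011), henceforth FS, let a regression procedure supply a surrogate $\tilde Q_k$ for $T^*Q_k$ and a bound $\bar b_k$ on its squared error. Their main result (Theorem 2) says that BErMin, run with a parameter $0<a<1$ and its default penalty, returns with probability $1-\delta$ an index $\hat k$ such that

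$$E_{\hat k}^2\le\min_k\left\{\frac{1+a}{(1-a)^2}\left(8E_k^2+12\bar b_k\right)+c_a\frac{B^2\tau\ln(2k/\delta)}{n}\right\}.\tag{1}$$

Here $B$ bounds the functions involved and $c_a$ depends only on $a$. The penalty is computed from $B$ and the forgetting time $\tau$. The latter is rarely available, and FS leave its data-based treatment as their open question B.

We propose an algorithm, BErGap, whose selection step takes none of $a$, $B$, $\tau$, $\delta$ as input. Our main result (Section 5.2, Theorem 2) is that, for bounded rewards,

$$E_{\hat k}\le\min_k\left\{\sqrt{E_k^2+\bar b_k}+CB\sqrt{\frac{\theta\ln(2k/\delta)}{n}}\right\}.\tag{2}$$

The constant $C$ is numerical. The *averaging time* $\theta$ is at most $1+\sqrt\tau$, and it can be finite when $\tau$ is not. The assumptions of FS bound only the mean reward. Under those assumptions alone we obtain (2) with $E_k+2\sqrt{\bar b_k}$ as the leading term.

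Section 5.4 shows that each of these two leading terms is the smallest possible under its assumptions, and that the remainder has the optimal order. Thus ignorance of the dependence costs only a numerical factor in the remainder. Section 5.3 gives two versions that also dispense with the bounds $\bar b_k$, and Appendix C treats arbitrary unknown $\beta$-mixing rates.

Later work on this problem has taken other directions. Zitovsky et al. (2023) and V. Liu et al. (2026) select among finitely many candidates using an auxiliary regression. The latter use the debiased loss of Antos et al. (2008), as we do. Lee et al. (2022) select among nested classes, from independent data and with known estimation-error bounds. Tournament methods (Xie and Jiang 2021; P. Liu et al. 2025; van der Laan et al. 2026) avoid the regression. They control value or policy error for finite lists under coverage, conditioning or coercivity assumptions, so their guarantees are not comparable with (1) or (2). To our knowledge, no earlier procedure attains even (1) without being told $\tau$.

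Our penalty is a form of the maximal discrepancy of Bartlett et al. (2002). Their criterion contains a further deterministic term, which pays for a union bound over models and requires the noise scale. Theorem 1 shows that, for a list of candidates, doubling the discrepancy makes that term unnecessary. Its proof refines the ghost-sample argument of Vapnik and Chervonenkis (1971). Other approaches to unknown problem constants include the slope heuristics (Arlot and Massart 2009; Lerasle 2011 for mixing data), which exploit the structure of least-squares models, and the rule of Lawrence et al. (2026), which takes confidence widths as input.

## 2 Background

### 2.1 Markov Decision Processes

Consider a Markov decision process (MDP) with standard Borel state space $\mathcal X$, finite action set $\mathcal A$ and discount factor $\gamma$. The law of the reward and next state $(R,X')$ at $z=(x,a)$ is $P(\cdot|z)$, and

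$$(T^*Q)(z)=\int\Big(r+\gamma\max_{a'}Q(x',a')\Big)P(dr,dx'|z).$$

Fix a distribution $\nu$ on $\mathcal X\times\mathcal A$, and let $\|\cdot\|_\nu$ be the $L^2(\nu)$ norm. We write $y_+=\max(y,0)$.

### 2.2 Offline Data and the Averaging Time

The data are transitions $(Z_i,R_i,X_i')$, $1\le i\le n$, with $Z_i=(X_i,A_i)$. We take $n$ to be a multiple of 4. There is a filtration $(\mathcal H_i)_{i\ge0}$ such that $Z_i$ is $\mathcal H_i$-measurable, while $(R_i,X_i')$ is $\mathcal H_{i+1}$-measurable and has law $P(\cdot|Z_i)$ given $\mathcal H_i$. Any training data belong to $\mathcal H_0$.

The empirical target at index $i$ is $(\hat T^*Q)_i=R_i+\gamma\max_{a'}Q(X_i',a')$. For a set $I$ of indices, $\|f\|_I^2=|I|^{-1}\sum_{i\in I}f(Z_i)^2$. We use the same notation for expressions that involve $\hat T^*Q$.

**Definition 1** *The data have* averaging time *at most $\theta\ge1$ if, almost surely, for all $1\le i\le l\le n$ and all measurable $f$ with values in $[0,1]$,*

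$$\Big|\sum_{j=i}^{l}\Big(\mathbb E[f(Z_j)|\mathcal H_i]-\int f\,d\nu\Big)\Big|\le\theta.$$

Neither stationarity nor the Markov property is required. Independent sampling from $\nu$ gives $\theta=1$. For i.i.d. episodes of length $H$, with $\nu$ the average of the stage distributions, one can take $\theta=2H$, because complete future episodes contribute zero.

FS consider independent samples or one stationary trajectory of a fixed behavior policy. As in their proof, we read this assumption conditionally on the training data. Let $\bar d(l)$ be the largest total variation distance between the $l$-step laws of the state chain from two initial states, and put $\bar d(0)=1$. Following Samson (2000), FS set $\tau=\sup_m\|\Gamma_m\|^2$, where $\Gamma_m$ is the upper triangular $m\times m$ matrix with entries $\bar d(j-i)^{1/2}$.

**Proposition 1** *Under the sampling assumption of FS, one can take $\theta=1+\sum_{l\ge0}\bar d(l)\le1+\sqrt\tau$.*

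*Proof* The independent case is immediate. For a trajectory, the term $j=i$ in Definition 1 has absolute value at most 1. Conditioning on $X_{i+1}$ and using stationarity bounds the term $j=i+1+l$ by $\bar d(l)$. Finally,

$$\sqrt\tau\ge\frac{\mathbf 1^\top\Gamma_m\mathbf 1}{m}=\sum_{l<m}\Big(1-\frac lm\Big)\bar d(l)^{1/2}.$$

Let $m\to\infty$ and use $\bar d(l)\le\bar d(l)^{1/2}$. ∎

## 3 Problem Definition

We are given candidates $Q_k$, surrogates $\tilde Q_k$ and numbers $\bar b_k\ge0$, all determined by $\mathcal H_0$. Write

$$E_k=\|Q_k-T^*Q_k\|_\nu,\qquad b_k=\|\tilde Q_k-T^*Q_k\|_\nu^2.$$

We call $\bar b_k$ a *certificate*. It is *valid* if $b_k\le\bar b_k$. A *selector* is a possibly randomized map from these inputs and the $n$ transitions to an index $\hat k$. The goal is to make $E_{\hat k}$ small.

As in FS, the regression is a black box: nothing is assumed about $T^*Q_k$ beyond boundedness and its certificate. Our optimality claims refer to this model.

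## 4 Model Selection by the Gap Between Two Halves (BErGap)

### 4.1 The Idea Behind the Algorithm

Score every candidate on each half of the data. In a long list, some first-half scores will be too low by chance. Consider the *first* candidate whose score is too low by a given amount. We cannot identify it, but its index does not depend on the second half, so its second score is likely to be accurate. The gap between its two scores then reveals the size of the error.

Every other candidate with an equally large error comes later in the list. Charging each candidate for the largest gap seen so far therefore protects against all of them.

We measure scores on the scale of $E_k$ rather than $E_k^2$. On this scale the fluctuations of all candidates obey one sub-Gaussian bound, and squaring the final inequality yields a fast rate without a tuning parameter.

### 4.2 The BErGap Algorithm

For a block $I$ of indices, the *plug-in score* is

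$$Y_k(I)=\|Q_k-\tilde Q_k\|_I+\sqrt{\bar b_k},\tag{3}$$

and the *debiased score* is

$$Y_k(I)=\Big[\Big(\|Q_k-\hat T^*Q_k\|_I^2-\|\tilde Q_k-\hat T^*Q_k\|_I^2\Big)_++\bar b_k\Big]^{1/2}.\tag{4}$$

**Algorithm 1** (BErGap on the first $K$ candidates)

1. Let $I=\{1,\dots,n/2\}$ and $I'=\{n/2+1,\dots,n\}$.
2. Compute $Y_k=Y_k(I)$ and $Y_k'=Y_k(I')$ for $k\le K$.
3. Set $D_k=\max_{j\le k}(Y_j'-Y_j)_+$.
4. Return a minimizer $\hat k_K$ of $Y_k+2D_k$ over $k\le K$.

*Remark 1 (Computation)* The algorithm uses the same regressions as BErMin and $O(n)$ further function evaluations per candidate. Our guarantees hold for all $K$ simultaneously, so it may be stopped at any time. It can also stop once $2D_k$ exceeds the best criterion value so far, since no later candidate can win.

## 5 Theoretical Analysis

We first analyze steps 3 and 4 for arbitrary scores (Section 5.1). We then prove the main result (Section 5.2), remove the certificates (Section 5.3), and give lower bounds (Section 5.4).

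### 5.1 A Generic Model-Selection Theorem

**Theorem 1** *Let $\mathcal F$ be a $\sigma$-field and $\Omega_0$ an event. Let $\mu_k,Y_k,Y_k'$ $(k\ge1)$ be real random variables, with $\mu_k$ and $Y_k$ being $\mathcal F$-measurable. Define $D_k$ and $\hat k_K$ as in Algorithm 1.*

*(A) Suppose that a deterministic function $\psi$ satisfies $\mathbb P(\Omega_0,\ \mu_k-Y_k'>v\,|\,\mathcal F)\le\psi(v)$ for all $k$ and $v>0$. For any $u>0$, with probability at least $\mathbb P(\Omega_0)-\sum_{j\ge1}\psi(ju)$, the event $\Omega_0$ occurs and*

$$\mu_k\le Y_k+2D_k+2u\qquad\text{for all }k.\tag{5}$$

*(B) Let $c\ge1$, $\sigma>0$, $\rho\ge0$ and $0\le\rho_1\le\rho_2\le\cdots$ be constants, and put $J_k(x)=[-\rho-\sigma\sqrt x,\ \rho_k+\sigma\sqrt x]$. Suppose that for all $k$ and $x>0$,*

$$\mathbb P\big(\Omega_0,\ Y_k-\mu_k\notin J_k(x)\big)\le ce^{-x},\qquad \mathbb P\big(\Omega_0,\ Y_k'-\mu_k\notin J_k(x)\,\big|\,\mathcal F\big)\le ce^{-x}.$$

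*For any $0<\delta<1$, with probability at least $\mathbb P(\Omega_0)-\delta$, the event $\Omega_0$ occurs and, for all $K$,*

$$\mu_{\hat k_K}\le\min_{k\le K}\Big\{\mu_k+3\rho_k+4\rho+7\sigma\sqrt{\ln(5ck^2/\delta)}\Big\}.$$

The dependence between different candidates is arbitrary, and the rule uses none of the constants.

*Proof* (A) For $j\ge1$, let $\kappa_j$ be the smallest $k$ with $\mu_k-Y_k>2ju$, or $\infty$ if there is none. This index is $\mathcal F$-measurable, so

$$\mathbb P\big(\Omega_0,\ \kappa_j<\infty,\ \mu_{\kappa_j}-Y'_{\kappa_j}>ju\big)\le\sum_k\mathbb P(\kappa_j=k)\,\psi(ju)\le\psi(ju).$$

Work on $\Omega_0$ and outside all these events, and fix $k$. If $\mu_k-Y_k\le2u$, then (5) holds. Otherwise choose $j\ge1$ with $2ju<\mu_k-Y_k\le2(j+1)u$. Then $\kappa_j\le k$, and

$$D_k\ge(\mu_{\kappa_j}-Y_{\kappa_j})-(\mu_{\kappa_j}-Y'_{\kappa_j})>2ju-ju=ju.$$

Hence $\mu_k-Y_k\le2ju+2u\le2D_k+2u$.

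(B) Put $x_k=\ln(5ck^2/\delta)$ and $u=\rho+\sigma\sqrt{x_1}$. Since $ju\ge\rho+\sigma\sqrt{jx_1}$, Part (A) applies with

$$\sum_{j\ge1}\psi(ju)\le\sum_{j\ge1}ce^{-jx_1}\le\delta/4.$$

Outside a further event of probability at most $2\sum_kce^{-x_k}=\pi^2\delta/15<3\delta/4$, both $Y_k-\mu_k$ and $Y_k'-\mu_k$ lie in $J_k(x_k)$ for every $k$. These intervals increase with $k$, so

$$Y_k\le\mu_k+\rho_k+\sigma\sqrt{x_k},\qquad D_k\le\rho_k+\rho+2\sigma\sqrt{x_k}.$$

By (5) and the definition of $\hat k_K$, every $k\le K$ satisfies

$$\mu_{\hat k_K}\le Y_k+2D_k+2u\le\mu_k+3\rho_k+4\rho+7\sigma\sqrt{x_k}.\qquad∎$$

### 5.2 Model Selection for Reinforcement Learning

**Assumption 1**

1. *The data have averaging time at most $\theta$.*
2. *The functions $Q_k$, $\tilde Q_k$ and $T^*Q_k$ are bounded in absolute value by a constant $B>0$.*
3. *With probability at least $1-\delta_0$, all certificates are valid.*

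**Assumption 2 (Bounded targets)** *Almost surely, $|(\hat T^*Q_k)_i|\le B$ for all $i$ and $k$.*

*Remark 2* By Proposition 1, the hypotheses of Theorem 2 of FS imply Assumption 1 with $\theta\le1+\sqrt\tau$ and $\delta_0=\delta/2$. Assumption 2 holds in the usual situation where $|R_i|\le R_{\max}$ and $B=R_{\max}/(1-\gamma)$.

**Theorem 2 (Main Result)** *Let Assumption 1 hold and let $0<\delta<1$. Each of the following statements holds with probability at least $1-\delta_0-\delta$, simultaneously for all $K$.*

*(A) BErGap with the plug-in score satisfies*

$$E_{\hat k_K}\le\min_{k\le K}\left\{E_k+2\sqrt{\bar b_k}+28B\sqrt{\frac{\theta\ln(20k^2/\delta)}{n}}\right\}.$$

*(B) If Assumption 2 also holds, BErGap with the debiased score satisfies*

$$E_{\hat k_K}\le\min_{k\le K}\left\{\sqrt{E_k^2+\bar b_k}+196B\sqrt{\frac{\theta\ln(60k^2/\delta)}{n}}\right\}.$$

*For an infinite list and $K\ge e^n$, the minima may be taken over all $k\ge1$.*

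*Proof* We apply Theorem 1(B) with $\mathcal F=\mathcal H_{n/2+1}$, with $\rho=\rho_k=0$, and with $\Omega_0\in\mathcal H_0$ the event that all certificates are valid. The first-half scores are $\mathcal F$-measurable. Below, $I$ denotes either half, and probabilities are conditional on $\mathcal H_i$, where $i$ is the first index of $I$. For $x>0$ put

$$\eta=4B\sqrt{\theta x/n}.$$

(A) Let $\mu_k=\|Q_k-\tilde Q_k\|_\nu+\sqrt{\bar b_k}$. On $\Omega_0$ the triangle inequality gives

$$E_k\le\mu_k\le E_k+2\sqrt{\bar b_k}.$$

By inequality (9) of Appendix A, $|Y_k(I)-\mu_k|\le\eta$ with probability at least $1-4e^{-x}$. Theorem 1(B), with $c=4$ and $\sigma=4B\sqrt{\theta/n}$, gives the claim.

(B) Let $\mu_k=[(E_k^2-b_k)_++\bar b_k]^{1/2}$. On $\Omega_0$,

$$\max(E_k^2,b_k)\le\mu_k^2\le E_k^2+\bar b_k.\tag{6}$$

Fix $k$, let $\xi_j=(T^*Q_k)(Z_j)-(\hat T^*Q_k)_j$, and define

$$S_I(f)=\|f+\xi\|_I^2-\|\xi\|_I^2.\tag{7}$$

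The difference of squared norms in (4) equals $S_I(Q_k-T^*Q_k)-S_I(\tilde Q_k-T^*Q_k)$. Apply Lemma 2 of Appendix B to both terms, and use (6) and the fact that $y\mapsto y_+$ is 1-Lipschitz. On $\Omega_0$, with probability at least $1-12e^{-x}$,

$$|Y_k(I)^2-\mu_k^2|\le3\big(E_k+\sqrt{b_k}\big)\eta+4\eta^2\le6\mu_k\eta+4\eta^2.$$

For $y,\mu,\alpha\ge0$ we have the implication

$$|y^2-\mu^2|\le\alpha\mu\eta+(\alpha+1)\eta^2\quad\Longrightarrow\quad|y-\mu|\le(\alpha+1)\eta.\tag{8}$$

Indeed, suppose that $d=|y-\mu|>(\alpha+1)\eta$. Since $y+\mu\ge\max(\mu,d)$, we get $d(y+\mu)>\alpha\eta\mu+\eta d$, which contradicts the premise.

With $\alpha=6$ this gives $|Y_k(I)-\mu_k|\le7\eta$. The claim follows from (6) and Theorem 1(B), with $c=12$ and $\sigma=28B\sqrt{\theta/n}$.

Finally, for $k>e^n$ both remainders exceed $2B$, whereas $E_{\hat k_K}\le2B$. ∎

We now compare the theorem with (1). Let $r_k$ be the remainder in Part (A). By the Cauchy–Schwarz inequality,

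$$E_{\hat k}^2\le2E_k^2+10\bar b_k+10r_k^2.$$

So under the hypotheses of FS both leading constants decrease, and the remainder is of order at most $B^2\sqrt\tau\ln(2k/\delta)/n$. Part (B) gives, on a single event and for every $a>0$,

$$E_{\hat k}^2\le\min_k\left\{(1+a)\big(E_k^2+\bar b_k\big)+C\Big(1+\frac1a\Big)\frac{B^2\theta\ln(2k/\delta)}{n}\right\}.$$

The best $a$ depends on the unknown errors. BErMin must choose it in advance, while here it can be chosen afterwards. The numerical constants in the remainders have not been optimized and play no role in the algorithm.

*Remark 3* The term $\ln k$ is only a worst-case estimate. By (5), $\mu_{\hat k}\le\mu_k+5\Delta_k+2u$, where $\Delta_k$ is the largest *realized* deviation of a score from its $\mu_j$ among $j\le k$. Thus the rule does not charge for redundant candidates.

### 5.3 Adaptivity

A certificate may itself be hard to compute when the dependence is unknown. If the regression is repeated inside each half, its fluctuations enter $D_k$, and certificates can be dropped. We give two such scores.

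For the *refitted score*, split the given half into two consecutive quarters. Run any regression procedure on the first quarter to estimate $T^*Q_k$ by a function $\tilde Q_k$ bounded by $B$. The score is the empirical norm of $Q_k-\tilde Q_k$ on the second quarter.

For the *least-squares score*, take a fixed class $\mathcal G_k$ of functions bounded by $B$ and put

$$Y_k(I)=\Big(\|Q_k-\hat T^*Q_k\|_I^2-\inf_{f\in\mathcal G_k}\|f-\hat T^*Q_k\|_I^2\Big)_+^{1/2}.$$

We assume that the infimum is measurable.

**Theorem 3** *Suppose that the averaging time is at most $\theta$ and that $Q_k$ and $T^*Q_k$ are bounded by $B$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $K$.*

*(A) Suppose that there are constants $\rho,s\ge0$, not known to the algorithm, such that each fit satisfies $\|\tilde Q_k-T^*Q_k\|_\nu\le\rho+s\sqrt x$ with probability at least $1-e^{-x}$ for every $x>0$. Here the probability is conditional on $\mathcal H_i$, with $i$ the first index of the training quarter. Then the refitted score gives*

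$$E_{\hat k_K}\le\min_{k\le K}\Big\{E_k+7\rho+7\big(s+6B\sqrt{\theta/n}\big)\sqrt{\ln(25k^2/\delta)}\Big\}.$$

*(B) Let Assumption 2 hold. Suppose that each $\mathcal G_k$ contains $T^*Q_k$ and contains a supremum-norm $(B/n)$-net of size at most $e^{d_k}$, where $d_1\le d_2\le\cdots$. Then the least-squares score gives*

$$E_{\hat k_K}\le\min_{k\le K}\left\{E_k+6B\sqrt{\frac{d_k+1}{n}}+126B\sqrt{\frac{\theta\ln(35k^2/\delta)}{n}}\right\}.$$

*Proof* Keep the conventions of the previous proof. Take $\mu_k=E_k$, and let $\Omega_0$ be the whole sample space.

(A) Apply (9) on the evaluation quarter, conditionally on the history at its first index. Together with the triangle inequality, this gives

$$|Y_k(I)-E_k|\le\rho+\big(s+6B\sqrt{\theta/n}\big)\sqrt x$$

with probability at least $1-5e^{-x}$. Use Theorem 1(B) with $\rho_k=\rho$ and $c=5$.

(B) Let $g=Q_k-T^*Q_k$ and $O=\sup_{f\in\mathcal G_k}\{-S_I(f-T^*Q_k)\}$. Then $O\ge0$ and $Y_k(I)=(S_I(g)+O)_+^{1/2}$. By Lemma 2 and (8), with probability at least $1-6e^{-x}$,

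$$\big|S_I(g)_+^{1/2}-E_k\big|\le4\eta.$$

For a fixed $f$, inequality (10) with $\lambda=-1/B^2$ gives $\mathbb E\exp\{-nS_I(f-T^*Q_k)/(4B^2)\}\le1$. Replacing $f$ by its nearest net point changes $S_I(f-T^*Q_k)$ by at most $4B^2/n$. A union bound over the net therefore shows that

$$O\le4B^2(d_k+1+x)/n$$

with probability at least $1-e^{-x}$. On both events,

$$-4\eta\le Y_k(I)-E_k\le2B\sqrt{(d_k+1)/n}+\tfrac92\eta.$$

Use Theorem 1(B) with $c=7$, $\rho=0$, $\rho_k=2B\sqrt{(d_k+1)/n}$ and $\sigma=18B\sqrt{\theta/n}$. ∎

In Part (B) the algorithm does not know $d_k$, and $\theta$ does not multiply $d_k$ in the bound.

### 5.4 Lower Bounds

In the next theorem the selector may know $B$, $\theta$, $\gamma$ and $\delta$. All instances have one action, satisfy the assumptions of FS, and have surely valid certificates. Their surrogates are fixed functions, so $n$ counts every transition the selector sees.

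**Theorem 4** *Fix $0<\gamma<1$, a sample size $n$ and any selector.*

*(A) Let $E\ge0$, $s>0$ and $B=(E+s)/(1-\gamma)$. There is an instance with independent data, two candidates, $\bar b_1=\bar b_2=s^2$ and $\min_kE_k=E$, on which $E_{\hat k}=E+2s$ with probability at least $1/3$.*

*(B) With $B=\max(E,s/\gamma)$ instead, there is such an instance that satisfies Assumption 2 and on which $E_{\hat k}=\sqrt{E^2+s^2}$ with probability at least $1/3$.*

*(C) Let $B>0$, $0\le E\le B/4$, $K\ge2$, $0<\delta\le1/8$ and $\theta\ge1$, with $\theta\ln(K/\delta)\le n$. There is an instance with $K$ candidates that satisfies Assumptions 1 and 2, has $\bar b_k=0$, $\min_kE_k=E$ and $\theta\le\sqrt\tau\le2\theta$, and on which*

$$\mathbb P\left(E_{\hat k}\ge E+\frac B{10}\sqrt{\frac{\theta\ln(K/\delta)}{n}}\right)>\delta.$$

In Parts (A) and (B), $B$ does not depend on $n$. Suppose that a selector guarantees $E_{\hat k}\le\min_k\Phi(E_k,\bar b_k)+o(1)$ with probability above $2/3$, uniformly over instances with given $B$, $\theta$ and $K$. Then $\Phi$ is pointwise at least the corresponding leading term of Theorem 2.

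The construction for Part (B) hides signs in a large state space. This device is familiar from lower bounds for Bellman error minimization (Duan et al. 2021) and for black-box estimation of quadratic functionals (Balakrishnan et al. 2023).

*Proof* (A) Take one state, $Q_1=B$, $Q_2=-B$ and $\tilde Q_k=\gamma Q_k$. In instance $\pm$, the reward is $\pm3ns$ with probability $1/(3n)$ and zero otherwise. Then $T^*Q_k=\gamma Q_k\pm s$ is bounded by $B$, and $b_k=s^2$. The pair $(E_1,E_2)$ is $(E,E+2s)$ in one instance and $(E+2s,E)$ in the other.

With probability at least $2/3$ all observed rewards vanish. Given this event, the output has the same law in both instances. In one of them it is therefore wrong with conditional probability at least $1/2$.

(B) Let $N=2n^2$, and let $\nu$ be uniform on the states $(x,\omega)\in\{1,\dots,N\}\times\{\pm1\}$. Add four absorbing states $y\in\{\pm1\}^2$. All rewards are zero. Put

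$$Q_k(x,\omega)=E\omega,\qquad Q_k(y)=sy_k/\gamma,\qquad\tilde Q_k=0.$$

An instance is indexed by $j\in\{1,2\}$ and $\zeta\in\{\pm1\}^N$. From $(x,\omega)$ it moves to the state $y$ in which $y_j$ is a fresh fair sign and $y_{3-j}=\zeta_x$. On the support of $\nu$ we have $T^*Q_j=0$ and $T^*Q_{3-j}=s\zeta_x$. Thus the certificates are valid, $E_j=E$, and $E_{3-j}^2=E^2+s^2$.

Draw $j$ and $\zeta$ uniformly. With probability at least $1-n^2/(2N)>2/3$, the sampled values of $x$ are distinct. Given this event, all observed signs are independent and fair, whatever $j$ is. The average error probability is thus at least $1/3$, and some fixed $(j,\zeta)$ attains it.

(C) For a distribution $\pi$, define the *sticky chain* on pairs $(\omega,w)$ as follows. At each step $\omega$ is a fresh fair sign. The coordinate $w$ is redrawn from $\pi$ with probability $1/\theta$ and kept otherwise. Rewards are zero and the chain starts in stationarity.

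The averaging time is at most $\sum_{l\ge0}(1-1/\theta)^l=\theta$. Since $\bar d(l)=(1-1/\theta)^l$, we have $\sqrt\tau=\sum_{l\ge0}\bar d(l)^{1/2}\in[\theta,2\theta]$. Every candidate of the form $Q_k=\omega q_k(w)$ has $T^*Q_k=0$, so $\tilde Q_k=0$ and $\bar b_k=0$ are valid.

Take $w\in\{0,1\}^K$ and $q_k(w)=Bw_k$. Put

$$p=\frac EB,\qquad\Delta=\frac1{10}\sqrt{\frac{\theta\ln(K/\delta)}{n}},\qquad p'=p+\Delta\le\frac12.$$

Under $\pi_j$ the coordinates are independent Bernoulli variables, with mean $p^2$ in coordinate $j$ and $p'^2$ elsewhere. Under the reference law $\pi_0$ all means are $p'^2$. In instance $j\ge1$, $E_j=E$ and every other $E_k$ equals $E+B\Delta$. It suffices to find $j$ with $\mathbb P_j(\hat k\ne j)>\delta$.

Reveal the redraw times to the selector. The informative part of the data is then $L$ independent draws from $\pi_j$. The law of $L$ does not depend on $j$, and $\mathbb EL=1+n/\theta\le2n/\theta$. We use standard testing inequalities (Tsybakov 2009, Chapter 2).

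Suppose first that $K\ge1/\delta$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence,

$$\mathrm{KL}(\pi_j\|\pi_0)\le\frac{(p'^2-p^2)^2}{p'^2(1-p'^2)}\le6\Delta^2.$$

Hence $\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le12n\Delta^2/\theta\le0.24\ln K$. Choose $j$ with $\mathbb P_0(\hat k=j)\le1/K$. Data processing gives

$$\mathbb P_j(\hat k=j)\ln K\le0.24\ln K+\ln2.$$

Since $K\ge8$, the error probability exceeds $0.4>\delta$.

Suppose next that $K<1/\delta$. The Hellinger affinity of the two Bernoulli laws is

$$1-\tfrac12\Big[\Delta^2+\Big(\sqrt{1-p^2}-\sqrt{1-p'^2}\Big)^2\Big]\ge1-\Delta^2.$$

The laws $\pi_1$ and $\pi_2$ differ in two coordinates. By Jensen's inequality, the affinity of $\mathbb P_1$ and $\mathbb P_2$ is at least

$$(1-\Delta^2)^{4n/\theta}\ge e^{-6n\Delta^2/\theta}\ge\delta^{0.12}.$$

The two error probabilities sum to at least half the squared affinity. One of them is therefore at least $\delta^{0.24}/4>\delta$. ∎

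The next result shows that BErMin cannot be made adaptive by a better preset guess of the dependence.

**Proposition 2** *Fix $n$, $A>0$ and numbers $(C_k)$, and consider a rule that minimizes $A\|Q_k-\tilde Q_k\|_{\{1,\dots,n\}}^2+\bar b_k+C_k$. Let $\Lambda\ge1$. Suppose that for every $\theta$, and every instance satisfying Assumptions 1 and 2 with $B=1$ and $\bar b_k=b_k=0$, the inequality*

$$E_{\hat k}^2\le\Lambda\min_k\big\{E_k^2+\theta\ln(2k)/n\big\}$$

*holds with probability greater than $1/2$. Then $\Lambda>n^{1/3}/5$.*

By Theorem 2, BErGap satisfies this inequality with a numerical $\Lambda$.

*Proof* Assume that $\Lambda\le n^{1/3}/5$. Put $N=\lceil6\Lambda\rceil$ and $\epsilon=2\Lambda N/n$, so that $\Lambda\epsilon\le14\Lambda^3/n<1/8$. Use the sticky chain with $\pi$ uniform on $2N$ points and candidates $Q_k=\omega q_k(w)$. Any $q_k$ not specified below equals 1.

Fix $2\le k\le4^N$, and take $\theta=1$, $q_1=\sqrt\epsilon$ and $q_k=0$. Since $\Lambda\ln(2k)/n<\epsilon$, the rule must select $k$ with positive probability. The criterion is deterministic here, so $C_k\le A\epsilon+C_1$.

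Now take $\theta=2n/N$ and $q_1=\sqrt{2\epsilon}$. Let the next $\binom{2N}N<4^N$ functions $q_k$ be the indicators of the $N$-point subsets. By Markov's inequality, with probability at least $1/2$ there are fewer than $N$ redraws, so at most $N$ values of $w$ are seen. Some indicator then vanishes on the data, and its criterion value is $C_k<2A\epsilon+C_1$. Hence $\hat k\ne1$ and $E_{\hat k}^2\ge1/2$.

The assumed guarantee, however, gives $E_{\hat k}^2\le2\Lambda\epsilon+2\Lambda\ln(2)/N<1/2$ with probability greater than $1/2$. This is a contradiction. ∎

## 6 Conclusion

In the black-box model of FS, the best leading term of an oracle inequality for the root Bellman error is $E_k+2\sqrt{\bar b_k}$ when only mean rewards are bounded. It is $\sqrt{E_k^2+\bar b_k}$ when the targets are bounded. The optimal remainder has order $B\sqrt{\theta\ln(k/\delta)/n}$, and BErGap attains these bounds without tuning. It does not estimate the forgetting time; the results show that model selection needs no such estimate. All upper bounds hold unchanged for policy evaluation, with $T^\pi$ in place of $T^*$.

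*Future Work*

A) What is the best numerical constant in the remainder, and is it larger when $\theta$ is unknown?

B) Can the candidates be trained on all of the data that is used to select among them?

## Appendices

## A A Tail Inequality for Empirical Norms

Multiplicative Chernoff and Bernstein bounds that are linear in the mixing time are known for Markov chains (Chung et al. 2012; Paulin 2015). We need a conditional version under Definition 1. The proof combines the Poisson-equation decomposition, used for concentration by Glynn and Ormoneit (2002), with a product martingale in the style of Donsker and Varadhan (1975).

**Lemma 1** *Let $W_1,\dots,W_m\in[0,1]$ be adapted to a filtration $(\mathcal F_i)$, and let $p\in[0,1]$ be $\mathcal F_1$-measurable. Suppose that $v_i=\sum_{j=i}^m\mathbb E[W_j-p^2|\mathcal F_i]$ satisfies $|v_i|\le\theta$ for all $i$. Put $\hat p=(m^{-1}\sum_iW_i)^{1/2}$. Then, for $x>0$,*

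$$\mathbb P\big(|\hat p-p|>\sqrt{2\theta x/m}\ \big|\ \mathcal F_1\big)\le4e^{-x}.$$

*Proof* Condition on $\mathcal F_1$. Put $v_{m+1}=0$ and $u_i=\mathbb E[v_{i+1}|\mathcal F_i]$. Then $|u_i|\le\theta$ and $v_i-u_i=W_i-p^2$. For $0<s<1$ and $\lambda=\pm s/\theta$, let

$$M=\prod_{i=1}^m\frac{1+\lambda v_i}{1+\lambda u_i}=(1+\lambda v_1)\prod_{i=1}^m\frac{1+\lambda v_{i+1}}{1+\lambda u_i}.$$

The $i$th factor of the last product is positive and has mean one given $\mathcal F_i$. Hence $\mathbb EM\le2$.

By the mean value theorem, $\ln M=\sum_i\lambda(W_i-p^2)/c_i$ for some $c_i\in[1-s,1+s]$. Define

$$\phi_s(a,b)=s\Big(\frac{a^2}{1+s}-\frac{b^2}{1-s}\Big).$$

Then $\ln M\ge(m/\theta)\phi_s(\hat p,p)$ when $\lambda>0$, and $\ln M\ge(m/\theta)\phi_s(p,\hat p)$ when $\lambda<0$. For $a>b>0$, the choice $s=(a-b)/(a+b)$ gives $\phi_s(a,b)=(a-b)^2/2$. For $b=0$ the same value is the limit as $s\uparrow1$.

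Let $\epsilon=\sqrt{2\theta x/m}$. For the event $\{\hat p>p+\epsilon\}$, take $\lambda>0$ and $(a,b)=(p+\epsilon,p)$. The event $\{\hat p<p-\epsilon\}$ is empty unless $p>\epsilon$, and then take $\lambda<0$ and $(a,b)=(p,p-\epsilon)$. In each case Markov's inequality bounds the probability by $2e^{-m\epsilon^2/(2\theta)}=2e^{-x}$. ∎

Let $I$ consist of $m$ consecutive indices starting at $i$. Let $f$ be a function determined by $\mathcal H_i$, with $|f|\le2B$. If the averaging time is at most $\theta$, Lemma 1 applied to the variables $f(Z_j)^2/(4B^2)$ gives

$$\mathbb P\Big(\big|\|f\|_I-\|f\|_\nu\big|>2B\sqrt{2\theta x/m}\ \Big|\ \mathcal H_i\Big)\le4e^{-x}.\tag{9}$$

## B A Tail Inequality for the Debiased Loss

**Lemma 2** *Suppose that the averaging time is at most $\theta$ and that Assumption 2 holds. Let $I$ be a half of the data with first index $i$, and let $f$ be determined by $\mathcal H_i$, with $|f|\le2B$. Define $S_I$ by (7) and put $\eta=4B\sqrt{\theta x/n}$. Given $\mathcal H_i$, with probability at least $1-6e^{-x}$,*

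$$\big|S_I(f)-\|f\|_\nu^2\big|\le3\|f\|_\nu\,\eta+2\eta^2.$$

*Proof* Let $m=n/2$ and $U=\sum_{j\in I}f(Z_j)\xi_j$, so that $S_I(f)=\|f\|_I^2+2U/m$. Given $\mathcal H_j$, the variable $\xi_j$ is centered and lies in an interval of length $2B$. Applying Hoeffding's lemma successively gives, for every real $\lambda$,

$$\mathbb E\Big[\exp\big(\lambda U-\tfrac12\lambda^2B^2m\|f\|_I^2\big)\,\Big|\,\mathcal H_i\Big]\le1.\tag{10}$$

Put $r=\|f\|_\nu+\eta$ and $\lambda=\pm\sqrt{2x/m}/(Br)$. By (10), the event $\{\|f\|_I\le r,\ |U|>Br\sqrt{2mx}\}$ has conditional probability at most $2e^{-x}$. Outside this event and the one in (9),

$$\big|\|f\|_I^2-\|f\|_\nu^2\big|\le2\|f\|_\nu\eta+\eta^2,\qquad\frac{2|U|}m\le4Br\sqrt{x/n}\le r\eta.$$

Adding the two bounds proves the lemma. ∎

## C Arbitrary Unknown Mixing Rates

The averaging time is a worst case over histories. The same algorithm also works under mixing on average. For two $\sigma$-fields, let $\beta(\cdot,\cdot)$ be the total variation distance between their joint law and the product of their marginal laws. Put

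$$\beta(\ell)=\max_{i\ge1}\beta\big(\mathcal H_i,\sigma(Z_j:j\ge i+\ell)\big).$$

**Proposition 3** *Replace item 1 of Assumption 1 by the condition that every $Z_i$ has law $\nu$. For each integer $\ell\ge1$, Theorem 2 then holds with $\theta=14\ell$, and with the failure probability increased by $n\beta(\ell)/\ell$.*

The algorithm does not depend on $\ell$, so the best value may be used in the bound.

*Proof* The averaging time enters Theorem 2 and Lemma 2 only through (9), applied to a half of the data. We construct an event of probability at least $1-n\beta(\ell)/\ell$, the same for all $f$ and $x$, such that (9) holds with $\theta=14\ell$ once its exceptional set is intersected with this event. It then suffices to intersect $\Omega_0$ with the event when applying Theorem 1.

We use the lemma of Berbee (1979). Given a $\sigma$-field $\mathcal B$ and a random element $V$ of a standard Borel space, an auxiliary independent uniform variable allows one to construct a copy $V^*$ of $V$ that is independent of $\mathcal B$ and satisfies $\mathbb P(V^*\ne V)=\beta(\mathcal B,\sigma(V))$.

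Consider a half of size $m=n/2$ starting at $i$. If $x\le\ln4$, then (9) is trivial. If $x>\ln4$ and $m<6\ell$, its threshold exceeds $2B$, so it is trivial again. Assume therefore that $x>\ln4$ and $m\ge6\ell$.

Let $q=\lfloor(m-\ell)/(2\ell)\rfloor\ge m/(4\ell)$. For $1\le r\le2q$, let $V_r$ be the block of $\ell$ consecutive state-action pairs starting at index $i+r\ell$. Successively construct $V_r^*$ independent of the $\sigma$-field generated by $\mathcal H_{i+(r-1)\ell}$ and the earlier auxiliary variables. Each copy differs from its original with probability at most $\beta(\ell)$. Our event is that all copies, in both halves, agree with their originals.

Given $\mathcal H_i$, the odd copies are independent, and so are the even ones. Each of their coordinates has law $\nu$. Apply Lemma 1 to the block averages of $f^2/(4B^2)$ in each group, with $\theta=1$ and with $x+\ln2\le3x/2$ in place of $x$. Outside a set of conditional probability $4e^{-x}$, the empirical norm of $f$ on each group is within $2B\sqrt{12\ell x/m}$ of $\|f\|_\nu$. The same then holds on the union of the groups.

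Fewer than $3\ell$ indices were omitted. Restoring them changes the norm by at most $2B\sqrt{3\ell/m}$. The total deviation is at most $2B\sqrt{27\ell x/m}$, which gives (9) with $\theta=14\ell$. ∎

## References

Antos, A., Cs. Szepesvári, and R. Munos: 2008, 'Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path'. *Machine Learning* **71**, 89–129.

Arlot, S. and P. Massart: 2009, 'Data-driven calibration of penalties for least-squares regression'. *Journal of Machine Learning Research* **10**, 245–279.

Balakrishnan, S., E. H. Kennedy, and L. Wasserman: 2023, 'The fundamental limits of structure-agnostic functional estimation'. arXiv:2305.04116.

Bartlett, P. L., S. Boucheron, and G. Lugosi: 2002, 'Model selection and error estimation'. *Machine Learning* **48**, 85–113.

Berbee, H. C. P.: 1979, *Random Walks with Stationary Increments and Renewal Theory*. Mathematisch Centrum, Amsterdam.

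Chung, K.-M., H. Lam, Z. Liu, and M. Mitzenmacher: 2012, 'Chernoff–Hoeffding bounds for Markov chains: generalized and simplified'. arXiv:1201.0559.

Donsker, M. D. and S. R. S. Varadhan: 1975, 'Asymptotic evaluation of certain Markov process expectations for large time, I'. *Communications on Pure and Applied Mathematics* **28**, 1–47.

Duan, Y., C. Jin, and Z. Li: 2021, 'Risk bounds and Rademacher complexity in batch reinforcement learning'. In: *ICML*.

Farahmand, A.-m. and Cs. Szepesvári: 2011, 'Model selection in reinforcement learning'. *Machine Learning* **85**(3), 299–332.

Glynn, P. W. and D. Ormoneit: 2002, 'Hoeffding's inequality for uniformly ergodic Markov chains'. *Statistics & Probability Letters* **56**, 143–146.

Lawrence, J., A. Kalinsky, H. Bradfield, Y. Carmon, and O. Hinder: 2026, 'The sample complexity of parameter-free stochastic convex optimization'. arXiv:2506.11336.

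Lee, J. N., G. Tucker, O. Nachum, B. Dai, and E. Brunskill: 2022, 'Oracle inequalities for model selection in offline reinforcement learning'. In: *NeurIPS*. arXiv:2211.02016.

Lerasle, M.: 2011, 'Optimal model selection for density estimation of stationary data under various mixing conditions'. *The Annals of Statistics* **39**. arXiv:0911.1497.

Liu, P., L. Zhao, S. Agarwal, J. Liu, A. Huang, P. Amortila, and N. Jiang: 2025, 'Model selection for off-policy evaluation: new algorithms and experimental protocol'. In: *NeurIPS*. arXiv:2502.08021.

Liu, V., P. Nagarajan, A. Patterson, and M. White: 2026, 'When is offline policy selection sample efficient for reinforcement learning?'. In: *AAMAS*. arXiv:2312.02355.

Paulin, D.: 2015, 'Concentration inequalities for Markov chains by Marton couplings and spectral methods'. *Electronic Journal of Probability* **20**.

Samson, P.-M.: 2000, 'Concentration of measure inequalities for Markov chains and Φ-mixing processes'. *The Annals of Probability* **28**(1), 416–461.

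Tsybakov, A. B.: 2009, *Introduction to Nonparametric Estimation*. Springer.

van der Laan, L., V. Syrgkanis, and N. Kallus: 2026, 'Model selection for off-policy evaluation via Bellman tournaments'. arXiv:2610.35748.

Vapnik, V. N. and A. Ya. Chervonenkis: 1971, 'On the uniform convergence of relative frequencies of events to their probabilities'. *Theory of Probability and Its Applications* **16**, 264–280.

Xie, T. and N. Jiang: 2021, 'Batch value-function approximation with only realizability'. In: *ICML*. arXiv:2008.04990.

Zitovsky, J. P., D. de Marchi, R. Agarwal, and M. R. Kosorok: 2023, 'Revisiting Bellman errors for offline model selection'. In: *ICML*. arXiv:2302.00141.
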